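# Constant Backhaul Speedup Gives Near-Optimal Offloading on Any Topology under Local Coverage and Few Service Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much faster the wired backhaul of a Mobile Edge Computing (MEC) system must run before deadline-constrained task offloading can be solved almost optimally. The benchmark is the optimum at the original speed, and no radio or computing capacity is added. We assume local radio coverage and at most $K$ service profiles (combinations of server hardware, capacity and compute allocation). The backhaul topology is arbitrary. For fixed locality parameters, our randomized algorithm $\mathtt{ZonePool}$ obtains a $1-\varepsilon$ fraction of the optimum in expectation with speedup $O(\varepsilon^{-1}\log(K/\varepsilon))$, whatever the size of the network. For fixed $K$ and $\varepsilon$ it runs in quasi-polynomial time, and in polynomial time if the deadlines allow a bounded number of hops. If, in addition to bounded hop counts, each task has one serving base station, we determine the trade-off up to a constant factor. For $K\ge512$ and speedup $s\ge\log_2K$, the smallest loss attainable in randomized polynomial time is then $\Theta((\log K)/s)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

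## I. Introduction

MEC lets a weak end device meet a deadline by handing its work to an Edge Server (ES). The ES that receives a task over the radio (the offload-ES) may pass it through a wired backhaul to another ES (the process-ES). A scheduler must choose both ESs, and allocate bandwidth at the first and computing capacity at the second. This is the forwarding-enabled Deadline-constrained task Offloading and resource Allocation Problem (DOAP), which we denote by $\mathbf P$.

Gao, Gao, Yuhas and Easwaran [1] gave a linear-time $\frac1{10}$-approximation for $\mathbf P$. Their guarantee holds on every backhaul, which matters because failures change the topology. It leaves open how an operator could secure nearly all of the optimal utility. Better algorithms alone cannot do so, since $\mathbf P$ is APX-hard.

Wired capacity, however, is far more abundant than radio capacity [1]. This suggests a speedup analysis [3] in which only the backhaul is upgraded. Suppose that it runs $s$ times faster. What fraction of the original optimum must an efficient scheduler still lose, and must $s$ grow with the network?

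We show that a constant speedup suffices when radio coverage is local (Definition 2) and the number $K$ of service profiles is fixed. The proof rests on a dichotomy. Where the number of ESs grows slowly with distance, the backhaul can be cut cheaply into *zones*, inside which the few decisive choices can be enumerated. Where it grows quickly, as in an expander, cutting is expensive. But fast growth also puts many interchangeable ESs within reach, and such a *pool* can absorb rounding errors. We apply this dichotomy at every distance scale, and reuse one set of spare ESs across all scales.

Let $H$ bound the number of hops that the deadlines allow at the original speed. Our contributions are as follows.

- For $(\kappa,\rho)$-local coverage and any backhaul, $\mathtt{ZonePool}$ has expected loss $O(\kappa\log(\rho Ks)/s)$ (Theorem 1). For fixed $K$, $\rho$ and $s$, its running time is quasi-polynomial, and it is polynomial if $H$ is also fixed.
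- If each task has one offload-ES, a variant has expected loss $O(\log(KH)/s)$ (Theorem 2).
- For $K\ge512$ and $s\ge\log_2K$, randomized polynomial-time algorithms must lose $\Omega((\log K)/s)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with $H=1$ and one offload-ES per task (Theorem 3). Under the same complexity assumption, neither condition in the definition of local coverage can be dropped (Proposition 2).

These results describe what can be computed in principle. The constants and exponents are large, and we do not propose $\mathtt{ZonePool}$ as a run-time scheduler.

## II. Related Works

Table I lists guarantees for forwarding-enabled DOAPs. Ours use a faster backhaul, so they do not improve the ratios known at the original speed.

**Table I. Guarantees on arbitrary backhaul topologies**

| Work | Fraction of the optimum | Speedup | Restrictions |
|---|---|---|---|
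| [2] | $(1-\alpha)/2$ | none | a task uses at most an $\alpha$ fraction of a resource |
| [1] | $1/10$ | none | none |
| Theorem 1 | $1-O(\kappa\log(\rho Ks)/s)$ | $s$ | local coverage, $K$ profiles |
| Theorem 2 | $1-O(\log(KH)/s)$ | $s$ | one offload-ES per task, $K$ profiles |

Problem $\mathbf P$ is a packing program with three nonzeros per column, so algorithms for column-sparse packing [4], [5] give constant factors. Goemans and Pan [6] obtained a $(2+\varepsilon)$-approximation for the related bipartite demand matching problem. Multiple knapsack has an approximation scheme, whereas generalized assignment is APX-hard [7].

The closest results that trade distance against packing quality concern unsplittable capacitated facility location with uniform capacities. Bateni and Hajiaghayi [8] obtain capacity violation $1+\varepsilon$ in general metrics, at a logarithmic loss in cost caused by a tree embedding. Behsaz et al. [9] obtain constant cost factors with violation $3/2$ or $4/3$. We instead bound the stretch of every task, violate no capacity, and avoid the logarithm of the network size.

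We use several known tools. Lemma 1 is the random partition of Călinescu, Karloff and Rabani [10], whose dependence on ball growth was exploited in [11], [12]. Conditioning a Linear Program (LP) on root paths and rounding it from the top down is used, for example, in [13]. Dynamic programs are written as flows in [14]. The new ingredients are the division into zones and pools, the reuse of spares across scales, and the refinement in Section IV-E.

## III. System Model and Problem Formulation

We use the model of [1]. There are $M$ ESs and $N$ tasks. ES $k$ has a hardware type, $B_k\le B$ bandwidth units (BUs) and $C_k\le C$ computing units (CUs). The backhaul is an undirected graph without link contention, and each link has rate $\beta$. Let $h_{jk}$ be the hop distance between ESs $j$ and $k$, which may be infinite. Let $\mathrm{Ball}(k,r)=\{j:h_{jk}\le r\}$. Task $n_i$ has a deadline $T_i$ and a set $\mathcal M_i$ of ESs that it can reach by radio.

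**Definition 1 (Service Instance).** A tuple $\ell=\langle n_i,j,k,b,c,\psi,a\rangle$ serves $n_i$ with $b\le B_j$ BUs at the offload-ES $j\in\mathcal M_i$ and $c\le C_k$ CUs at the process-ES $k$. It uses a permitted offloading mode $\psi$ and model $a$. It is a service instance if
$$d^{\rm loc}+\frac{\theta}{\mu_{ij}b}+\frac{h_{jk}\theta}{\beta}+d^{\rm pro}+d^{\rm rr}\le T_i. \tag{1}$$

The data size $\theta$ and the local time $d^{\rm loc}$ spent before offloading depend on the task and mode. The radio rate per BU is $\mu_{ij}$, and $d^{\rm rr}$ is a constant. The processing time $d^{\rm pro}$ depends on the task, $a$, $c$ and the hardware type of $k$. The utility $u(\ell)\ge0$ depends on the task and $a$. Let $\mathcal L$ be the set of service instances.

A *schedule* selects at most one instance per task, and uses at most $B_k$ BUs and $C_k$ CUs at each ES $k$. Problem $\mathbf P$ asks for a schedule of maximum total utility, $\mathrm{OPT}$. An *$s$-schedule* is a schedule of the system in which $\beta$ is replaced by $s\beta$, for an integer $s\ge2$. An algorithm has *loss* $\varepsilon$ if it always returns an $s$-schedule, with expected utility at least $(1-\varepsilon)\mathrm{OPT}$.

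ESs with the same hardware type and CU capacity form a *class*. The *profile* $\pi$ of an instance consists of the class of its process-ES $k$ and its allocation $c$. An ES of this class can host $q_\pi=\lfloor C_k/c\rfloor$ such instances. Let $K\ge2$ bound the number of profiles in $\mathcal L$. In the experiments of [1], one can take $K=60$. Let $H\ge1$ bound $h_{jk}$ over $\mathcal L$, and let $n=\max\{2,N,M,B,C,|\mathcal L|\}$. Running times omit a polynomial factor in the input bit length.

**Proposition 1.** *Let $\ell\in\mathcal L$ use ESs $j$ and $k$. If $k'$ has the class of $k$ and $h_{jk'}\le s\,h_{jk}$, then moving $\ell$ to $k'$ gives an instance of the same utility at speedup $s$.*

*Proof.* The forwarding term of (1) does not increase, and the other terms are unchanged. ∎

**Definition 2 (Local Coverage).** For $\kappa,\rho\ge1$, coverage is *$(\kappa,\rho)$-local* if:

1. the ESs have given positions in the plane, with at most $\rho$ in any unit square, and each $\mathcal M_i$ has Euclidean diameter at most $1$;
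2. any two ESs of the same $\mathcal M_i$ are within $\kappa$ hops.

Backhaul links may join ESs at any geographic distance. *Fixed association* means that $|\mathcal M_i|=1$ for every task. It is $(1,1)$-local, because the ESs can be placed far apart.

## IV. Zone-and-Pool Algorithm

This section presents $\mathtt{ZonePool}$. It decomposes the backhaul, solves an LP over the decomposition, and rounds the solution. Set
$$\eta=\frac1s,\qquad \Lambda=\frac{96K}{\eta^3},\qquad R_t=100^t\,\frac{s}{3300}.$$
Let $\tau$ be the least integer with $3300R_\tau>sH$. Then $1\le\tau=O(\log 2H)$.

### A. Decomposing the Backhaul

To *carve at radius $R$* with a given set of centers, draw $R'$ uniformly from $[R,2R]$ and order the centers uniformly at random. Label each ES with the first center within $R'$ hops. If there is none, give it the label *free*.

**Lemma 1.** *Suppose that every ES has at most $\Gamma$ centers within $3R$ hops. Then the labels on any given ball of radius $r$ fail to be all equal with probability at most $2r(1+\ln\Gamma)/R$.*

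*Proof.* We may assume $r\le R$. Let $x$ be the middle of the ball, and consider the first center within $R'+r$ of $x$. If there is none, the whole ball is free. If it lies within $R'-r$ of $x$, the whole ball receives its label.

Otherwise, say that it is the $i$-th nearest center to $x$, where $i\le\Gamma$. Then $R'$ lies in a fixed interval of length $2r$, and this center precedes the $i-1$ nearer ones. This has probability at most $2r/(iR)$. Sum over $i$. ∎

**Labels at level $0$.** Cut the plane with a randomly shifted grid of side $s$. For each cell, carve at radius $R_0$ with its at most $\rho s^2$ ESs as centers. Each ES takes the label given by the carving of its own cell. No ES is free.

**Labels at level $t\in\{1,\dots,\tau\}$.** Let $\nu(k,r)$ count the ESs of $k$'s class in $\mathrm{Ball}(k,r)$, and let $w_t(k)=\nu(k,R_t/2)$. Call $k$ *plentiful* if
$$\nu(k,7R_t)\ge\Lambda\,w_t(k),$$
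and *scarce* otherwise. In each class that has a profile, choose a maximal set of scarce ESs at pairwise distance greater than $R_t$. Carve at radius $R_t$ with all the chosen ESs as centers. By maximality, every free ES of such a class is plentiful.

Consider the centers of one class within $3R_t$ of a given ES. Their balls of radius $R_t/2$ are disjoint, and all lie within $7R_t$ of the center with the smallest $w_t$. That center is scarce, so there are fewer than $\Lambda$ of them. Lemma 1 therefore applies with $\Gamma=K\Lambda$.

**Nodes.** A *node of level $t$* is a maximal set of ESs that agree on their labels at levels $t,\dots,\tau$ and are not free at level $t$. Its diameter is at most $4R_t$. Nodes of level $0$ are *sites*, and the others are *zones*.

Add a root of level $\tau+1$ containing every ES. The parent of a node is the lowest node of higher level that contains it. A *$t$-block* is a node of level below $t$ whose parent has level at least $t$. For each $t\ge1$, the $t$-blocks partition the ESs.

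**Levels of instances.** ESs $j$ and $k$ are *separated at level $t$* if their level-$t$ labels differ or $h_{jk}>R_t/100$. For $t\ge1$, Lemma 1 gives
$$\Pr[j,k\text{ separated at level }t]\le 100\,h_{jk}(1+\ln(K\Lambda))/R_t. \tag{2}$$

The *level* of an instance is one more than the highest level that separates its two ESs, or $0$ if there is none. An instance of level $0$ lies inside a site. An instance of level $t\in\{1,\dots,\tau\}$ has $h_{jk}\le R_{t-1}$, and each node of level at least $t$ contains both of its ESs or neither.

**Markets.** A *type* is a pair $(\pi,t)$ of a profile and a level in $\{1,\dots,\tau\}$. For each type, we partition the ESs of $\pi$'s class into *markets*. Those in one zone of level $t$ form a *zone market*.

The free ones are divided greedily into *pools*. Pick the remaining ES $o$ with the largest $w_t(o)$. The remaining ESs within $16R_t$ of $o$ form a pool $G$, with *hub* $o$ and weight $w_G=w_t(o)$. Remove them and repeat. Hubs of one type are more than $16R_t$ apart.

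An instance of profile $\pi$ and level $t$ belongs to the market of type $(\pi,t)$ that contains its process-ES.

**Spares and families.** Independently, each ES becomes a *spare* for at most one profile of its class, each such profile having probability $\eta/K$. A pool $G$ of type $(\pi,t)$ with hub $o$ is *open* if $\mathrm{Ball}(o,7R_t)$ contains at least $48w_G/\eta^2$ spares for $\pi$. Otherwise it is *closed*.

For each profile we build a forest, starting with its spares as one-vertex trees. For $t=1,\dots,\tau$, each open pool of level $t$ becomes the parent of every earlier tree that has a spare in $\mathrm{Ball}(o,7R_t)$. The subtree rooted at a pool is its *family*.

All ESs in the family of a level-$t$ pool lie within $16R_t$ of its hub. Indeed, by induction an adopted tree has diameter at most $32R_{t-1}\le R_t$, so it lies within $8R_t$ of the hub. This also shows that two pools of one level never adopt the same tree.

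**Discarded instances.** We discard an instance of task $n_i$ with ESs $j,k$ in any of four cases:

- (D1) $\mathcal M_i$ is not contained in one site;
- (D2) $j$ and $k$ are separated at some level $t$ with $3300R_t>s\,h_{jk}$;
- (D3) $k$ is a spare;
- (D4) its market is a closed pool.

The other instances are *kept*. By (D2), a kept instance has level at most $\tau$, and one of level $t\ge1$ satisfies
$$33R_t\le s\,h_{jk}. \tag{3}$$

**Lemma 2.** *Each instance is discarded with probability $O(\kappa\log(\rho Ks)/s)$.*

*Proof.* The grid splits $\mathcal M_i$ with probability at most $2/s$. The set $\mathcal M_i$ lies in a ball of radius $\kappa$, and $\sum_{t\ge0}1/R_t=O(1/s)$. Lemma 1 thus bounds (D1) as claimed.

For (D2) we may assume $h_{jk}\ge1$, so only levels $t\ge1$ matter. Summing the geometric series (2) over the levels in (D2) gives $O(\log(Ks)/s)$. Case (D3) has probability at most $\eta$.

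For (D4), fix the labels. The hub is plentiful, so the number of spares in its ball is binomial with mean $x\ge\eta\Lambda w_G/K=96w_G/\eta^2$. By Chebyshev's inequality, the pool is closed with probability at most $4/x\le\eta$. ∎

For a node $Y$ of level below $t$, let $E_{\pi,t}(Y)$ be the set of ESs of $\pi$'s class within $R_{t-1}$ hops of $Y$. A $t$-block $Y$ *touches* a pool of type $(\pi,t)$ if $E_{\pi,t}(Y)$ meets it.

**Lemma 3.** *Let a $t$-block $Y$ touch a pool $G$ of type $(\pi,t)$.*

*(a) $|E_{\pi,t}(Y)|\le w_G$.*

*(b) If $t'\ge t+2$ and $Y'$ is the $t'$-block containing $Y$, then $|E_{\pi,t'}(Y')|\ge\Lambda w_G$.*

*Proof.* Take $k\in G\cap E_{\pi,t}(Y)$. All of $E_{\pi,t}(Y)$ lies within $6R_{t-1}\le R_t/2$ of $k$, and $w_t(k)\le w_G$ by the greedy order. This proves (a).

The ball of radius $7R_t$ around the hub contains at least $\Lambda w_G$ ESs of the class. It lies within $24R_t\le R_{t'-1}$ of $Y$. This proves (b). ∎

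### B. The Linear Program

A task with a kept instance belongs to the site containing its set $\mathcal M_i$. A *plan* of a site selects at most one kept instance for each of its tasks. Selected instances of positive level are called *requests*.

A plan also reserves *slots* on the site's non-spare ESs. A slot of type $(\pi,t)$ lies on an ES of $\pi$'s class, occupies the number of CUs specified by $\pi$, and belongs to that ES's market of this type. At each ES, the selected instances must respect the BU capacity. The slots and the level-$0$ instances together must respect the CU capacity.

A *signature* is a vector in $\{0,\dots,N\}^{2K\tau}$. It gives a number of requests and a number of slots for each type. Let $\delta=1/(24\tau s^2)$.

- A *state* of a site is a signature.
- A state of any other node is a signature $\sigma$ and a list of at most $2K\tau/\delta$ children, each with a prescribed signature that is at most $\sigma$.
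- A child's state is *compatible* with this state if it has the prescribed signature or, when the child is unlisted, a signature at most $\delta\sigma$.

Vector inequalities are coordinatewise. For every node $Y$ of level below $t$, we allow only states in which
$$\text{both entries of type }(\pi,t)\text{ are at most }q_\pi|E_{\pi,t}(Y)|. \tag{4}$$

A *history* $\phi$ of a node is a sequence of compatible states on the path from the root to that node. Its last signature is $\sigma(\phi)$. The LP has a variable $y_\phi\ge0$ for every history.

For a history $\phi$ of a site, the LP also has a flow of value $y_\phi$ in an acyclic network whose source–sink paths are the plans with signature $\sigma(\phi)$. The network decides the tasks and slot counts one at a time. Its vertices record the running signature and the BUs and CUs used at each ES of the site.

For any history $\phi$ and market $G$, let $\mathrm{req}_G(\phi)$ and $\mathrm{slot}_G(\phi)$ be the flow-weighted numbers of requests and slots of $G$, summed over all site histories extending $\phi$. They are linear in the flows.

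The LP maximizes the flow-weighted utility of the selected instances. The variables of the root sum to $1$. For every history $\phi$ of a node $X$ that is not a site, we require
$$\sum_{\phi'\text{ extends }\phi\text{ to }Y}y_{\phi'}=y_\phi\qquad\text{for each child }Y\text{ of }X, \tag{5a}$$
$$\sum_{Y\text{ child of }X}\ \sum_{\phi'\text{ extends }\phi\text{ to }Y}y_{\phi'}\,\sigma(\phi')=y_\phi\,\sigma(\phi), \tag{5b}$$
$$\mathrm{req}_G(\phi)=\mathrm{slot}_G(\phi)\qquad\text{for each market }G\text{ of level at most that of }X. \tag{5c}$$

**Lemma 4.** *The LP optimum is at least the utility of any schedule of kept instances.*

*Proof.* Give each request its own slot on its process-ES. This defines a plan at each site and a signature at each node. At a node with signature $\sigma$, list the children that exceed $\delta\sigma$ in some coordinate. There are at most $1/\delta$ of them per coordinate.

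The requests and slots of type $(\pi,t)$ from $Y$ use only ESs of $E_{\pi,t}(Y)$, so (4) holds. An instance of level $t$ crosses no node of level at least $t$, so (5c) holds. Give these histories and plans weight $1$. ∎

### C. Rounding

> **Algorithm 1: $\mathtt{ZonePool}$**
>
> 1. Construct the decomposition and solve the LP.
> 2. Sample a state of the root with probabilities $y_\phi$. Given the history $\phi$ of a node, extend it independently to each child, with probabilities $y_{\phi'}/y_\phi$. At each site, sample a plan from the flow.
> 3. Serve the selected instances of level $0$ as planned.
> 4. In each zone market, place a uniformly random subset of the requests, as large as possible, into its slots.
> 5. Retain each request of a pool independently with probability $1-\eta$. Create $q_\pi$ slots on each spare for $\pi$.
> 6. Process the open pools by increasing level. If a pool's family has enough unused slots, place all retained requests of the pool there. Otherwise serve none of them.

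**Lemma 5.** *The output is an $s$-schedule.*

*Proof.* Each task keeps its offload-ES and BUs, and each served request occupies its own slot. Hence all capacities hold. A request of level $t$ is processed within $4R_t$ hops of its offload-ES in a zone market. In a pool, it is processed within $R_{t-1}+32R_t\le33R_t$ hops. Now apply (3) and Proposition 1. ∎

### D. Approximation Guarantee

Utility may be concentrated on rare outcomes of the sampling. We therefore bound the chance that a request fails *given that it was selected*. The *trace* of a site consists of its history, its plan, and its coin flips in line 5.

**Lemma 6.** *Fix the history of a node $X$ other than the root. Let $\sigma$ be one entry of its signature, and let $Z$ be the corresponding count in the plans sampled below $X$. Then $\mathbb E Z=\sigma$. Conditioning also on the traces of at most two sites changes $\mathbb E Z$ by at most $\sigma/(12s^2)$.*

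*Proof.* The first claim follows from (5b) by induction from the sites upward. For the second, sites outside $X$ have no effect. Reveal the at most $2\tau$ states below $X$ on the two paths, parents first.

By the first claim, revealing a node changes the conditional expectation of $Z$ by the difference between that node's entry and its conditional mean. This is zero if the node is listed by its parent. Otherwise both numbers lie in $[0,\delta\sigma]$. Revealing a plan or a coin changes nothing, since the site's signature is already known. The total change is at most $2\tau\delta\sigma=\sigma/(12s^2)$. ∎

A size-biasing calculation turns such stability of the mean into concentration.

**Lemma 7.** *Let $Z=\sum_{v'}Z_{v'}$, where $Z_{v'}\ge0$ is determined by the trace of site $v'$. Fix a site $v$ and numbers $z,\omega\ge0$. Suppose that for every $v'$, the expectation of $Z$ given the traces of $v$ and $v'$ is always within $\omega$ of $z$. Then*
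$$\mathbb E[(Z-z)^2\mid\text{trace of }v]\le2z\omega+\omega^2.$$

*Proof.* Condition on the trace of $v$, and put $x=\mathbb EZ\in[z-\omega,z+\omega]$. Then
$$\mathbb EZ^2=\sum_{v'}\mathbb E\big[Z_{v'}\,\mathbb E[Z\mid\text{trace of }v']\big]\le x(z+\omega).$$
Hence $\mathbb E(Z-z)^2\le z^2-x(z-\omega)$. This is at most $2z\omega$ if $z\ge\omega$, and at most $\omega^2$ otherwise. ∎

**Lemma 8.** *Given the trace of its site, a request in a zone market is served with probability at least $1-1/s$.*

*Proof.* The trace fixes the history of the zone. The numbers $D$ of requests and $S$ of slots in the market are the zone's two counts of that type. By (5c), the corresponding signature entries have a common value $\sigma$, which is positive because the request exists.

Lemmas 6 and 7, with $\omega=\sigma/(12s^2)$, show that $|D-\sigma|$ and $|S-\sigma|$ each have conditional expectation at most $\sqrt{3\sigma\omega}=\sigma/(2s)$. The request is served with probability
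$$\min\{1,S/D\}\ge1-\frac{|D-\sigma|+|S-\sigma|}{\sigma}.$$
Taking expectations proves the claim. ∎

The next lemma bounds the shortage of any collection of pools in terms of the largest weight alone. The numbers of pools and levels do not appear. This is what allows the same spares to serve every scale.

**Lemma 9.** *Let $\mathcal F$ be any set of pools of profile $\pi$ with weights at most $w$. Let $D$ and $S$ be their total numbers of retained requests and of slots, excluding slots on spares. Given the trace of any site,*
$$\mathbb E\,(D-S)_+\le48q_\pi w/\eta .$$

*Proof.* Split $\mathcal F$ into groups by the parity of the level and by the weight ranges $(W/2,W]$, for $W=w,w/2,w/4,\dots$. The positive part is subadditive, so it suffices to prove the bound $12q_\pi W/\eta$ for one group. From now on, $D$ and $S$ refer to this group.

Call $(Y,t)$ *relevant* if $Y$ is a $t$-block touching a level-$t$ pool of the group. Every request and slot of the group comes from a relevant pair at its own level.

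Distinct relevant pairs have disjoint blocks. This is clear at equal levels. Suppose instead that $(Y,t)$ and $(Y',t')$ touch pools $G$ and $G'$ of the group, with $t<t'$ and $Y\subseteq Y'$. Then $t'\ge t+2$, and Lemma 3 gives
$$w_{G'}\ge|E_{\pi,t'}(Y')|\ge\Lambda w_G>W,$$
a contradiction.

Condition on all choices made outside the subtrees of the relevant blocks. By disjointness, this fixes the history of every relevant block's parent. The relevant blocks are now independent.

Each pool $G$ of the group has equal expected numbers of requests and slots under this conditioning. To see this, let $t$ be its level and let $X$ be a node of level at least $t$. Given the history of $X$, the expected imbalance in $G$ contributed by $X$ is zero by (5c). The same holds for every child of level at least $t$. So the expected imbalances of the $t$-blocks with parent $X$ sum to zero. Sum over $X$, noting that blocks that do not touch $G$ contribute nothing.

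Thus $\mathbb ES=z$ and $\mathbb ED=(1-\eta)z$ for some $z\ge0$. By (4), Lemma 3(a) and Lemma 6, the expected contribution of a relevant block to either quantity lies in $[0,2q_\pi W]$. This remains true after conditioning on two traces, which affects at most two blocks. Lemma 7 therefore applies to $D$ and to $S$ with $\omega=4q_\pi W$.

Put $\Delta=|D-(1-\eta)z|+|S-z|$. Given the trace,
$$(D-S)_+\le(\Delta-\eta z)_+,\qquad \mathbb E\Delta^2\le4(2z\omega+\omega^2).$$
If $z\ge\omega$, the inequality $(\Delta-\eta z)_+\le\Delta^2/(4\eta z)$ bounds the expectation by $3\omega/\eta$. If $z<\omega$, then $\mathbb E\Delta\le4\omega\le3\omega/\eta$, since $\eta\le1/2$. In both cases the bound is $12q_\pi W/\eta$. Finally, average over the outside choices. ∎

**Lemma 10.** *Given the trace of its site, a retained request is served with probability at least $1-\eta$.*

*Proof.* Let $\mathcal F$ be the set of pools in the family of the request's pool, and let $w$ be their largest weight. A pool of weight $w$ in $\mathcal F$ is open, so the family contains at least $48w/\eta^2$ spares.

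When the request's pool is processed, the family's slots have been used only by requests of $\mathcal F$. Failure therefore implies $D-S>48q_\pi w/\eta^2$. By Lemma 9 and Markov's inequality, this has probability at most $\eta$. ∎

Combining the lemmas gives the main result.

**Theorem 1.** *For $(\kappa,\rho)$-local coverage, $K$ profiles and any backhaul, $\mathtt{ZonePool}$ has loss*
$$O\!\left(\frac{\kappa\log(\rho Ks)}{s}\right)$$
*and runs in time $n^{\mathrm{poly}(K,\rho,s,\log 2H)}$. In particular, speedup $O(\kappa\varepsilon^{-1}\log(\kappa\rho K/\varepsilon))$ suffices for loss $\varepsilon$.*

*Proof.* Apply Lemma 4 to the kept instances of an optimal schedule. By Lemma 2, the expected LP value is at least $(1-O(\kappa\log(\rho Ks)/s))\mathrm{OPT}$. The instances selected in line 2 have expected utility equal to the LP value. By Lemmas 8 and 10, each is then served with conditional probability at least $1-2/s$. The output is feasible by Lemma 5.

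A node has $n^{O(K^2\tau^2/\delta)}$ states, and a history contains at most $\tau+2$ states. A site's network has size $n^{O(\rho s^2+K\tau)}$. The LP can thus be built and solved within the stated time. ∎

We may always take $H\le M$, so the time is quasi-polynomial for fixed $K$, $\rho$ and $s$. Under fixed association, link and ES failures affect none of the assumptions. The same speedup therefore gives the same loss after every set of failures, relative to the optimum of the surviving system. Under local coverage this holds with $\kappa$ measured in the surviving backhaul.

### E. A Sharper Bound for Fixed Association

The term $\log s$ arises because pools are required to be very large. Large pools are needed only for instances that smaller zones have failed to enclose. Such instances become rarer at each level, so the higher levels can afford coarser rounding, and hence cheaper cuts.

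**Theorem 2.** *For fixed association, $K$ profiles and any backhaul, loss $O(\log(KH)/s)$ is attainable in time $n^{\mathrm{poly}(K,s,\log 2H)}$.*

*Proof.* Assume $s\ge3300$, as otherwise the claim is trivial. We make four changes.

1. Each ES is its own site. We use $R_t=100^t$, and $\tau$ is still the least integer with $3300R_\tau>sH$.
2. At level $t$ we replace $\eta$ and $\Lambda$ by $\eta_t=200^{-(\tau-t+1)}$ and $\Lambda_t=96K/\eta_t^3$. The LP multiplies the utility of a level-$t$ request by $1-2\eta_t-1/s$.
3. Labels are drawn by increasing level. Call $k$ *exposed at level $t$* if some ES within $H$ hops is separated from it at level $t-1$. At level $t$, the counts $\nu$, the centers, markets, slots and sets $E_{\pi,t}$ involve only exposed ESs. All ESs still receive labels.
4. After all labels are drawn, an ES exposed at level $t$ becomes a spare for the type $(\pi,t)$ with probability $\eta_t/K$, for each profile $\pi$ of its class. These outcomes are mutually exclusive, which is possible since $\sum_t\eta_t<1$. A pool counts and adopts only spares of its own type, and adopts no pools.

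The process-ES of a level-$t$ instance is exposed at level $t$. Hence Lemma 3(a) and Lemmas 4–8 hold with the same proofs. Given the lower labels, Lemma 1 applies at level $t$ with $\Gamma=K\Lambda_t$. Each family now contains one pool. For a single pool, the proof of Lemma 9 does not use Lemma 3(b), so Lemma 10 holds with $\eta_t$. The expected output is therefore at least the value of the modified LP.

Fix an instance of an optimal schedule, with ESs $j$ and $k$. Put $i=\tau-t+1$, so that $R_{t-1}>sH/(3300\cdot100^i)$. Lemma 1 applied to $\mathrm{Ball}(k,H)$ gives
$$\Pr[k\text{ exposed at level }t]\le\frac{100H(1+\ln(K\Lambda_{t-1}))}{R_{t-1}}=O\!\left(\frac{100^i(i+\log K)}{s}\right).$$
The first inequality is trivial when $H>R_{t-1}/100$, which includes $t=1$. Consequently,
$$\Xi:=\sum_{t=1}^{\tau}\eta_t\Pr[k\text{ exposed at level }t]=O\!\left(\frac{\log K}{s}\right).$$

Cases (D3) and (D4) each have probability at most $\Xi$. The expected discount in the LP is at most $2\Xi+1/s$. Case (D1) cannot occur.

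Case (D2) involves only levels $t\ge1$ with $3300R_t>s\,h_{jk}\ge s$. Since $3300R_\tau\le100sH$, these levels have $100^{\tau-t}<100H$, and so $\ln(K\Lambda_t)=O(\log(KH))$. Summing (2) over them gives $O(\log(KH)/s)$. Lemma 4 now yields the stated loss.

The running time follows as in Theorem 1, with $\tau=O(\log(sH))$. ∎

## V. Limits of Backhaul Speedup

This section shows that the dependence on $K$ and $s$ in Theorem 2 is optimal, and that the coverage conditions are needed. We use the following result [15]: for some constant $\alpha>0$, approximating minimum vertex cover in cubic graphs within $1+\alpha$ is NP-hard. In a cubic graph on vertex set $V$, the minimum cover has size $\mathrm{vc}\ge|V|/2$.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. For every fixed $K\ge512$ and $s\ge\log_2K$, no randomized polynomial-time algorithm has loss $c_0(\log K)/s$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for fixed association, $H=1$, $B=2$, $C=3$ and equal utilities.*

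*Proof.* Let $r=\lfloor\log_2K\rfloor-8\ge1$ and $\lambda=\lceil5s/(4r)\rceil=O(s/\log K)$. Given a cubic graph, replace each edge $e=vv'$ by a path $v,e_1,\dots,e_\lambda,v'$. The result is the backhaul. Every ES has $2$ BUs and $3$ CUs.

*Hardware.* Call the original vertices and edges *elements*. A vertex owns its ES, and an edge owns its $\lambda$ interior ESs. Two elements *conflict* if they own ESs within $(r+1)(\lambda+1)$ hops.

Fix an element and a vertex equal or incident to it. Every conflicting element is equal or incident to a vertex at distance at most $r+2$ from that vertex in the cubic graph. There are fewer than $4\cdot3\cdot2^{r+2}<2^{r+6}$ such elements. Color the elements greedily with $2^{r+6}$ colors so that conflicting ones differ, and use the colors as hardware types. There are at most $3\cdot2^{r+6}\le K$ profiles.

*Tasks.* Vertex $v$ has one task, attached to $v$, which needs $3$ CUs of $v$'s type. Edge $e=vv'$ has tasks $0,\dots,\lambda$, with task $i$ attached to $e_{\max\{i,1\}}$. Each needs either $3$ CUs of $e$'s type, or $1$ CU of the type of $v$ or $v'$.

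Processing takes time $1$ if the need is met, and time $4$ otherwise. Set $T_i=3$, $d^{\rm loc}=0$, $\theta/\beta=1$ and $\theta/\mu_{ij}=d^{\rm rr}=1/2$. At the original speed, a task can travel one hop using one BU, and it cannot travel farther. At speedup $s$, it can travel at most $5s/4\le r(\lambda+1)$ hops. By the coloring, a vertex task can still use only its own ES, and an edge task only the ESs of its path.

*From covers to schedules.* Given a vertex cover, reject the tasks of its vertices. For an edge $vv'$ with $v$ in the cover, send task $0$ to $v$ and keep task $i\ge1$ on $e_i$. Otherwise, send task $i<\lambda$ to $e_{i+1}$ and task $\lambda$ to $v'$. Each vertex receives at most three tasks of one CU. Thus $N-\mathrm{vc}$ tasks can be served at the original speed.

*From schedules to covers.* Given an $s$-schedule, let $U$ be the set of vertices whose tasks are rejected. An edge with no endpoint in $U$ has both end ESs full. It has $\lambda+1$ tasks for $\lambda$ interior ESs, so one of them is rejected. Adding one endpoint of each such edge to $U$ gives a vertex cover no larger than the number of rejected tasks.

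Since $N\le4\lambda|V|\le8\lambda\,\mathrm{vc}$, loss $\varepsilon$ gives a cover whose expected excess over $\mathrm{vc}$ is at most $8\varepsilon\lambda\,\mathrm{vc}$. If $\varepsilon\le\alpha/(16\lambda)$, Markov's inequality gives a $(1+\alpha)$-approximate cover with probability at least $1/2$. Repetition then yields $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

Theorems 2 and 3 together determine the trade-off.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $K\ge512$, $s\ge\log_2K$ and $1\le H\le K$. For fixed association on arbitrary backhauls, the smallest loss attainable in randomized polynomial time is $\Theta((\log K)/s)$, with absolute implied constants.*

**Proposition 2.** *There is a constant $\varepsilon_0>0$ with the following property. Drop either condition of Definition 2, and keep the other with $\kappa=1$ or $\rho=2$. Then no speedup permits loss $\varepsilon_0$ in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for $K=3$ and $H=1$.*

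*Proof.* Give each vertex of a cubic graph a resource of capacity $3$ and a task that needs all of it. Give each edge a task that needs one unit at either endpoint. As above, covers correspond to sets of rejected tasks. Now $N=5|V|/2\le5\,\mathrm{vc}$, so $\varepsilon_0=\alpha/10$ suffices. It remains to realize this instance at every speed.

Without condition 1, use the graph itself as the backhaul and BUs as the resource. All ESs have the same type and $3$ CUs, and each task needs one CU. An edge task can reach both endpoints by radio. A vertex task reaches only its own ES, at a rate that requires $3$ BUs even without forwarding.

Without condition 2, use CUs as the resource. The backhaul consists of disjoint stars, one for each vertex, with a leaf for each incident edge. Only the centers have usable hardware, and bandwidth is ample. A vertex task is attached to its center. The two leaves of an edge form the set $\mathcal M_i$ of its task, and are placed next to each other. All other pairs of ESs are placed far apart. ∎

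## VI. Conclusion

Under local coverage and with a fixed number of service profiles, a constant backhaul speedup makes forwarding-enabled DOAP approximable to any fixed accuracy on every topology. The running time is quasi-polynomial, and it is polynomial for bounded hop counts. For fixed association and the parameters of Corollary 1, the best polynomial-time loss is $\Theta((\log K)/s)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For unbounded hop counts, it remains open whether polynomial time is possible and whether the term $\log s$ in Theorem 1 is necessary. Finding a scheduler with a similar guarantee and practical constants is also open.
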